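# Error Floors and Query Complexity of Byzantine-Resilient Pareto-Stationary Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When up to $f$ of $n$ agents are Byzantine and the honest losses are arbitrarily heterogeneous, the honest average cannot be optimized exactly. Su and Vaidya proposed optimizing some convex combination of the honest losses instead. They solved the one-dimensional convex case and left higher dimensions open. We study the number of gradient queries needed to find such a point, an honest $\epsilon$-Pareto-stationary point, in dimension $d\ge2$.

(a) For smooth nonconvex losses, an error of order $f/n$ is attainable with $O(n^2/f^2)$ queries, but an error smaller by a constant factor requires $e^{\Omega(d)}$ queries. This holds even when arbitrarily small error is attainable.

(b) For every fixed $f\ge1$ and $n>(d+1)f$, the nonconvex complexity is $\Theta(\epsilon^{-(d-1)})$.

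(c) For strongly convex losses and the smallest feasible number of agents, the exponent of $1/\epsilon$ is exactly $\lfloor df/(f+1)\rfloor-1$ whenever $f+1$ is a prime power or $f\ge d-1$. The lower bound holds for every $f$.

## 1 Introduction

**1) Background and Motivation:** In distributed learning, agent $i$ holds a loss $h_i:\mathbb R^d\to\mathbb R$ and reports its gradients to a server. An unknown set $H$ of at least $n-f$ agents is honest. The others are Byzantine and may report anything. The server cannot distinguish a faulty agent from an honest one with unusual data. Every method for minimizing the honest average therefore has an error floor (Karimireddy et al., 2022; Allouah et al., 2023).

Su and Vaidya (2016) removed this floor by changing the target. They asked for a point $x$ such that

$$\sum_{i\in H}\lambda_i\nabla h_i(x)=0\quad\text{for some probability vector }\lambda\text{ on }H.\tag{1}$$

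The adversary may influence the weights, but its own losses receive none. In multi-objective terms, (1) says that $x$ is Pareto-stationary for the honest losses. For $d=1$ and convex losses, Su and Vaidya reach (1) with a trimmed gradient method. They leave vector parameters open.

This raises two questions. Can an efficient method use the freedom in (1) to get below the usual floor? And how many queries does accuracy $\epsilon$ cost in dimension $d$?

**2) Technical Challenges:**

a) At a point that violates (1) for some candidate honest set, the server can find a direction that improves all agents in that set. The set changes from point to point, so these improvements do not add up to the decrease of any one function.

b) The usual lower bounds exhibit indistinguishable instances with no common solution. For $n>(d+1)f$, a common solution of (1) always exists. A lower bound must show that it is hard to locate, although each loss separately is easy to optimize.

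c) Faulty agents can choose their losses adaptively. In particular, they can try to place the difficult region exactly where the algorithm has decided to search.

**3) Main Contributions:**

- For nonconvex losses, we determine up to an absolute constant the smallest error that can be guaranteed without exponentially many queries in $d$. It is of order $f/n$, which robust gradient descent already attains (Theorem 4). Thus the relaxation (1) removes the information-theoretic floor but leaves a query-complexity barrier at the same level.

- We prove that the nonconvex complexity is $\Theta(\epsilon^{-(d-1)})$. One faulty agent forces this exponent, however many honest agents there are (Theorem 5).

- For strongly convex losses and $n=(d+1)f+1$, we prove that the exponent is at least $\lfloor df/(f+1)\rfloor-1$. A deterministic algorithm matches it when $f+1$ is a prime power or $f\ge d-1$ (Theorem 6).

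## 2 Related Work

**1) Byzantine-Resilient Optimization:** Su and Vaidya (2016) and Sundaram and Gharesifard (2019) treat scalar parameters. For vector parameters, Kuwaranancharoen et al. (2020) obtain convergence to a bounded region, and Liu et al. (2021) obtain approximate solutions under a redundancy condition. Neither guarantees (1) for arbitrary losses.

Under bounded heterogeneity, tight error floors are known for the honest average (Karimireddy et al., 2022; Allouah et al., 2023; Ruan et al., 2026), as are accelerated methods (Gaucher et al., 2026). Those lower bounds do not apply to (1). We know of no earlier query bounds for (1) with $d\ge2$.

**2) Agreement, Voting and Tverberg's Theorem:** The threshold $n>(d+1)f$ comes from Helly's theorem. It is known for Byzantine vector consensus (Mendes et al., 2015) and for supermajority voting equilibria (Greenberg, 1979; Schofield, 1984), and we do not claim it as new. Our existence lemma adds a parameter to the Euler-class proof of the topological Tverberg theorem (Bárány et al., 1981; Özaydin, 1987; Volovikov, 1996).

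**3) Query Complexity:** Bisection algorithms and lower bounds for Brouwer fixed points are due to Hirsch et al. (1989), Chen and Deng (2008), and Chen and Teng (2007). Two of our lower bounds are reductions from the last of these.

The third lower bound uses a hidden path with opposite flows alongside each other, as in Hirsch et al. (1989). Vavasis (1993) used hidden valleys for stationary points. We conceal the path with random directions, as in Carmon et al. (2020). The added ingredient is a smooth Condorcet cycle, which lets all but $f$ agents descend at every point of an exponentially long path while every loss stays bounded.

## 3 A Bisection Framework for Honest Pareto Stationarity

### 3.1 Preliminaries

**1) System Model:** Throughout, $d\ge2$ and $n>f\ge1$. In one *query*, the server announces $x\in\mathbb R^d$. Each honest agent returns $\nabla h_i(x)$, and the other agents return arbitrary vectors that may depend on the entire history. We count queries and do not restrict the server's computation. The server knows $f$ and the constants $L,\mu,R$ below.

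**Assumption 1 (Curvature).** For each $i\in H$, both $h_i-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-h_i$ are convex. The *nonconvex setting* is $\mu=-L$. The *strongly convex setting* is $0<\mu<L$.

**Assumption 2 (Bounded search region).** For each $i\in H$, $\langle\nabla h_i(x),x\rangle>0$ whenever $\|x\|\ge R$.

**2) Problem Statement:** Let $\Delta_S$ be the set of probability vectors supported on $S$.

**Definition 1.** A point $x$ is *honest $\epsilon$-Pareto-stationary* if

$$\mathrm{Err}(x):=\min_{\lambda\in\Delta_H}\Big\|\sum_i\lambda_i\nabla h_i(x)\Big\|\le\epsilon .$$

This is the stationarity measure of multiple-gradient descent (Désidéri, 2012). Su and Vaidya also ask that many weights be bounded away from zero. Our lower bounds apply to that stronger requirement, while our upper bounds concern Definition 1.

If $n\le(d+1)f$, arbitrarily small error is impossible. To see this, center quadratic losses at the vertices of a simplex, with at most $f$ agents per vertex. The output would have to be close to every facet.

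**3) Performance Metric:** Let $\mathcal Q(\epsilon)$ be the least worst-case expected number of queries of a randomized algorithm that achieves $\mathrm{Err}\le\epsilon$ with probability one. All our algorithms are deterministic.

Replacing $h_i$ by $h_i(R\,\cdot)/(LR^2)$ makes $L=R=1$ and replaces $\epsilon$ by $\epsilon/(LR)$. We use this normalization for all upper bounds.

### 3.2 Scores and Completions

For $g=(g_1,\dots,g_n)\in(\mathbb R^d)^n$, write $g\lambda=\sum_i\lambda_ig_i$. Given an integer $p$, define

$$\sigma_0(g)=\max_{|S|=n-f}\ \min_{\lambda\in\Delta_S}\|g\lambda\|,\qquad \sigma_1(g)=\min_{|A|=p+1}\ \min_{\lambda\in\Delta_A}\|g\lambda\|.$$

Both are 1-Lipschitz in the norm $\max_i\|g_i\|$. Put $p_*=\lfloor df/(f+1)\rfloor$. The algorithm uses one of two *scores*.

- **Option I:** $p=d-1$ and $\sigma=\sigma_0$.
- **Option II**, available when $f+1$ is a prime power: $p=p_*$ and $\sigma=\max\{\sigma_0,\sigma_1\}$.

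The server first makes the reports consistent. Its first query is $x_1=0$, and it projects each reply onto the unit ball to obtain $\hat g_{i,1}$. At a later query $x_t$, it replaces agent $i$'s reply by the nearest vector $\hat g_{i,t}$ satisfying

$$\Big\|\hat g_{i,t}-\hat g_{i,s}-\tfrac{1+\mu}2(x_t-x_s)\Big\|\le\tfrac{1-\mu}2\|x_t-x_s\|\quad\text{for all }s<t.\tag{2}$$

It then records

$$g_{i,t}=\hat g_{i,t}+3(x_t-\Pi x_t),$$

where $\Pi$ is the projection onto the unit ball. Write $g_t=(g_{i,t})_{i\le n}$ and $Q_0=[-3,3]^d$.

**Definition 2.** A continuous map $G:Q_0\to(\mathbb R^d)^n$ is *outward* if $\langle G_i(y),y\rangle>0$ for all $i$ and all $y\in\partial Q_0$. It is a *completion* if it is outward and $\|G_i(y)-g_{i,t}\|\le4\|y-x_t\|$ for all $i$, all $y$, and all queries $x_t$ made so far.

**Lemma 1.** The recorded reports are well defined, and a completion always exists. For all $i,s,t$,

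$$\|g_{i,t}-g_{i,s}\|\le4\|x_t-x_s\|,\qquad\langle g_{i,t}-g_{i,s},x_t-x_s\rangle\ge\mu\|x_t-x_s\|^2.\tag{3}$$

Moreover, $\mathrm{Err}(x_t)\le\sigma_0(g_t)$.

**Lemma 2.** Let $n>(d+1)f$. Under either option, every outward map $G$ has a point $y$ with $\sigma(G(y))=0$.

Call a closed box $Q\subseteq Q_0$ *live* if $\sigma\circ G$ has a zero in $Q$ for every completion $G$. This property depends only on the recorded reports, and further queries preserve it. By Lemma 2, $Q_0$ is live.

A query $x_t$ *clears* the open ball of radius $\sigma(g_t)/4$ around it. Since $\sigma$ is 1-Lipschitz, $\sigma\circ G$ is positive on this ball for every completion $G$.

**Lemma 3.** Suppose an axis-parallel hyperplane splits a live box into two closed boxes, and their common face is cleared. Then at least one of the two is live.

### 3.3 The Proposed PBIS Algorithmic Framework

Our Pareto bisection algorithm, PBIS, repeatedly clears a cut and keeps a live side. It has an integer parameter $b\ge2$. **As soon as any query satisfies $\sigma_0(g_t)\le\epsilon$, PBIS halts and returns $x_t$.**

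**1) The Cutting Step:** The position of the cut is chosen one scale at a time, always in the layer with the least remaining work.

> **Algorithm 1: Clearing a cut of a box $Q$.**
>
> 1. Let $s$ be the length of a longest side of $Q$. Let the *slab* be the middle third along that side. Cover its intersection with $Q$ by $3^{d-1}$ cubes of side $s/3$ lying in the slab, and mark them *pending*.
> 2. While pending cubes remain:
>    - Split the slab into $b$ layers and each pending cube into $b^d$ subcubes, of side $\ell$.
>    - Query the center of every subcube. Mark the subcube pending if its score is at most $2\sqrt d\,\ell$.
>    - Replace the slab by a layer with the fewest pending subcubes, and keep only the pending subcubes in that layer.
> 3. Return the middle hyperplane of the slab.

A subcube that is not marked pending is cleared by its own center. Hence the returned cut of $Q$ is cleared.

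**2) The Selection Step:** Lemma 3 now supplies a live side.

> **Algorithm 2: PBIS.**
>
> Set $Q=Q_0$ and repeat the following steps.
>
> 1. Query the center of $Q$.
> 2. Split $Q$ along the cut returned by Algorithm 1.
> 3. Replace $Q$ by a live side.

## 4 Error Floor and Query Complexity Analysis

All proofs are in the Appendix.

### 4.1 Theoretical Results for Nonconvex Losses

**Theorem 4 (Error floor).** There are absolute constants $c>0$ and $d_0$ such that the following hold in the nonconvex setting, for all $n>f\ge1$.

(a) A deterministic algorithm achieves $\mathrm{Err}\le36LRf/n$ with at most $1+(n/f)^2$ queries.

(b) Let $d\ge d_0$. For every randomized algorithm that makes at most $e^{cd}$ queries, there is an instance on which its output $x$ satisfies

$$\Pr\Big[\mathrm{Err}(x)>cLR\,\frac fn\Big]\ge\frac f{4n}.$$

**Remark 1.** Part (a) is the standard analysis of robust gradient descent, included for comparison. The probability in (b) is also optimal up to a constant. A server that trusts one uniformly random agent and runs gradient descent reaches any accuracy at a dimension-free cost, and it fails with probability at most $f/n$.

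**Theorem 5 (Nonconvex complexity).** Let $n>(d+1)f$. In the nonconvex setting, for all sufficiently small $\epsilon$,

$$c_d\Big(\frac{f^2}{n^2}\cdot\frac{LR}\epsilon\Big)^{d-1}\le\mathcal Q(\epsilon)\le C_d\Big(\frac{LR}\epsilon\Big)^{d-1},$$

where $c_d,C_d>0$ depend only on $d$. PBIS attains the upper bound with Option I and $b=2$.

**Remark 2.** In all our lower bounds, the faulty agents report true gradients of fixed losses that satisfy Assumptions 1 and 2. The hardness therefore arises already from corrupted losses, without any deviation from the protocol.

### 4.2 Theoretical Results for Strongly Convex Losses

**Theorem 6 (Strongly convex complexity).** Fix $d,f,n$ and $0<\mu<L$, and let $X=LR/\epsilon\to\infty$.

(a) If $n>(d+1)f$, then PBIS with $b=\lceil e^{\sqrt{\log X}}\rceil$ makes at most $X^{p-1}e^{O(\sqrt{\log X})}$ queries. Here $p=d-1$ under Option I and $p=p_*$ under Option II.

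(b) If $n=(d+1)f+1$, then $\mathcal Q(\epsilon)=\Omega(X^{p_*-1})$.

Since $p_*=d-1$ for $f\ge d-1$, we obtain the following.

**Corollary 7.** Let $n=(d+1)f+1$, and suppose that $f+1$ is a prime power or $f\ge d-1$. In the strongly convex setting,

$$\lim_{\epsilon\to0}\frac{\log\mathcal Q(\epsilon)}{\log(1/\epsilon)}=\Big\lfloor\frac{df}{f+1}\Big\rfloor-1 .$$

**Remark 3.** The exponent is $\lfloor d/2\rfloor-1$ for one fault and $d-2$ for many faults. Under Option II, the formula arises as follows. Some point is stationary for $f+1$ disjoint groups of agents, and the smallest group has at most $p_*+1$ members. Strong convexity confines that group's stationary points to a set of dimension at most $p_*$. Bisection then saves one more dimension.

## 5 Conclusion and Future Work

We located the accuracy at which Byzantine-resilient Pareto stationarity becomes exponentially hard, and we determined the nonconvex exponent for every feasible $d,f,n$ with $d\ge2$.

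In the strongly convex setting at $n=(d+1)f+1$, our bounds do not match when $f<d-1$ and $f+1$ is not a prime power. There we only show that the exponent lies between $p_*-1$ and $d-2$. The first such case is $f=5$, $d=7$. The topological Tverberg theorem fails for non-prime powers in high dimension (Frick, 2015, building on work of Mabillard and Wagner), so our proof does not extend directly. The sharp dependence on $f/n$ in Theorem 5 also remains open.

## Broader Impact

This work is theoretical. Its hard instances are worst-case constructions and do not show that robust training fails on typical data.

# Appendix

## A Supporting Lemmas

### A.1 Proof of Lemma 1

By Assumption 2, each honest loss has its minimum over the unit ball at an interior point, which is stationary. Hence $\|\nabla h_i(0)\|\le1$. By Assumption 1, the map $x\mapsto\nabla h_i(x)-\frac{1+\mu}2x$ is $\frac{1-\mu}2$-Lipschitz. Thus honest replies are never altered: $\hat g_{i,t}=\nabla h_i(x_t)$ for $i\in H$.

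Kirszbraun's theorem states that a Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant. Apply it to $x_t\mapsto\hat g_{i,t}-\frac{1+\mu}2x_t$. This shows inductively that (2) is feasible. It also gives a 1-Lipschitz map $\hat G_i$ with $\hat G_i(x_t)=\hat g_{i,t}$, and $\|\hat G_i(y)\|\le1+\|y\|$.

The map $y\mapsto y-\Pi y$ is monotone and 1-Lipschitz. Together with (2), this gives (3). The map $G_i(y)=\hat G_i(y)+3(y-\Pi y)$ is 4-Lipschitz, and for $\|y\|\ge3$ it satisfies

$$\langle G_i(y),y\rangle\ge(2\|y\|-4)\|y\|>0.$$

So $G$ is a completion.

Finally, $H$ contains a set of size $n-f$, so some $\lambda\in\Delta_H$ has $\|g_t\lambda\|\le\sigma_0(g_t)$. Assumption 2 gives $\langle\hat g_t\lambda,x_t-\Pi x_t\rangle\ge0$. Therefore $\mathrm{Err}(x_t)\le\|\hat g_t\lambda\|\le\|g_t\lambda\|$. ∎

### A.2 Proof of Lemma 2

**Option I.** Let

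$$Z(y)=\bigcap_{|S|=n-f}\operatorname{conv}\{G_i(y):i\in S\}.$$

Any $d+1$ of the sets $S$ share an agent, so $Z(y)$ is nonempty by Helly's theorem. The map $Z$ is bounded, has convex values and has a closed graph.

Apply Kakutani's theorem to

$$(y,z)\mapsto\Big(\arg\min_{y'\in Q_0}\langle z,y'\rangle\Big)\times Z(y),$$

with $z$ ranging over a sufficiently large ball. We obtain $z\in Z(y)$ such that $y$ minimizes $\langle z,\cdot\rangle$ over $Q_0$. In particular $\langle z,y\rangle\le0$. Since $G$ is outward, $y$ is interior. Hence $z=0$ and $\sigma_0(G(y))=0$.

**Option II.** Write $f+1=\ell^k$ with $\ell$ prime, and let $\mathbb G=(\mathbb Z/\ell)^k$. We use only the first $n_0=(d+1)f+1$ agents.

Let $E$ be the $n_0$-fold join of $\mathbb G$. A point of $E$ consists of a probability vector $\lambda$ and a color $c_i\in\mathbb G$ for each $i$ with $\lambda_i>0$. The group acts freely on $E$, and $E$ is $(n_0-2)$-connected. Let $W\subset\mathbb R^{\mathbb G}$ be the $f$-dimensional representation of vectors with sum zero.

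We use the standard fact behind the topological Tverberg theorem (Özaydin, 1987; Volovikov, 1996): the bundle $E\times_{\mathbb G}W^{d+1}$ has nonzero Euler class

$$e\in H^{n_0-1}(E/\mathbb G;\mathbb F_\ell).$$

Indeed, $W^{d+1}$ has no nonzero fixed vector, so its Euler class over $B\mathbb G$ is a product of nonzero linear forms in a polynomial subring of $H^*(B\mathbb G;\mathbb F_\ell)$. By the connectivity of $E$, the map $H^j(B\mathbb G)\to H^j(E/\mathbb G)$ is injective for $j\le n_0-1$.

For $(y,\lambda,c)\in Q_0\times E$, put $\Phi_0=\sum_i\lambda_iG_i(y)$. Let $\Phi_1$ be the projection onto $W^{d+1}$ of

$$\Big(\sum_{i:\,c_i=\gamma}\lambda_i\,(G_i(y),1)\Big)_{\gamma\in\mathbb G}.$$

Then $(\Phi_0,\Phi_1)$ is a section of $\mathbb R^d\oplus(E\times_{\mathbb G}W^{d+1})$ over $Q_0\times E/\mathbb G$.

Over $\partial Q_0\times E/\mathbb G$, the straight-line homotopy from this section to $(y,0)$ never vanishes, because $\langle\Phi_0,y\rangle>0$. The relative Euler class of the section is therefore $u\times e$, where $u$ generates $H^d(Q_0,\partial Q_0;\mathbb F_\ell)$. This class is nonzero by the Künneth formula, so the section has a zero.

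At a zero, every color has total weight $1/(f+1)$. The weighted sums of the vectors $G_i(y)$ in the different colors are equal and add up to zero, so each is zero. We thus have $f+1$ disjoint groups, each with $0$ in the convex hull of its vectors.

Deleting $f$ agents leaves one group intact, so $\sigma_0(G(y))=0$. The smallest group has at most $\lfloor n_0/(f+1)\rfloor=p_*+1$ members, so $\sigma_1(G(y))=0$. ∎

### A.3 Proof of Lemma 3

Let the box be $Q=Q^1\cup Q^2$, and suppose neither side is live. Choose completions $G^1,G^2$ such that $\sigma\circ G^j$ has no zero in $Q^j$.

The cleared set is open and contains the compact cut. It therefore contains the intersection of $Q$ with a thin slab around the cut. Choose a continuous $\theta:Q_0\to[0,1]$ that equals 1 on the $Q^1$ side of this slab and 0 on the other side.

The conditions in Definition 2 are convex at each point, so $G=\theta G^1+(1-\theta)G^2$ is a completion. Within $Q$, the function $\sigma\circ G$ has no zero outside the slab by construction, and none inside because those points are cleared. This contradicts the liveness of $Q$. ∎

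### A.4 Tools for the Lower Bounds

**Indistinguishability.** In each lower bound, all $n$ agents receive admissible losses and answer truthfully. The same execution is then consistent with every choice of $H$ with $|H|\ge n-f$. An algorithm that is correct with probability one must return a point that is $\epsilon$-Pareto-stationary for all these sets at once.

**A smooth Condorcet cycle.** Split the agents into $M=\lceil n/f\rceil\le2n/f$ nonempty groups of size at most $f$, indexed by $a\in\mathbb Z/M$. Fix a smooth function $\varpi\ge0$ with support in $(0,1)$ and integral 1. Define

$$\varphi_a(s)=\int_0^s\Big(\frac1M-\sum_{l\equiv a\ (\mathrm{mod}\ M)}\varpi(u-l)\Big)du.$$

This function has period $M$ and satisfies $|\varphi_a|\le1$. Its first two derivatives are bounded by absolute constants, and

$$\varphi_a'(s)=1/M\quad\text{unless }a\equiv\lfloor s\rfloor\pmod M.\tag{4}$$

**A hard vector field.** Let $[N]=\{1,\dots,N\}$. Call $D:[N]^p\to\{0,\pm e_1,\dots,\pm e_p\}$ a *discrete Brouwer function* if

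- $r-D(r)\in[N]^p$ for every $r$, and
- $\|D(r)-D(r')\|_\infty\le1$ whenever $\|r-r'\|_\infty\le1$.

**Lemma 8 (Chen and Teng, 2007, Theorem 2.2).** For each $p\ge2$ and all sufficiently large $N$, any randomized algorithm that finds a zero of a discrete Brouwer function needs $c_pN^{p-1}$ expected evaluations in the worst case, where $c_p>0$.

Let $\pi$ be the projection onto the cube $[1,N]^p$.

**Lemma 9.** For each discrete Brouwer function $D$, there is a smooth $F:\mathbb R^p\to\mathbb R^p$ with the following properties.

1. The first two derivatives of $F$ are bounded by a constant depending only on $p$.
2. $\|F(y)-y\|_\infty\le N+2$, and $F_k(y)\,(y-\pi y)_k\ge0$ for every $k$.
3. $F(y)$ and its derivatives can be computed from at most $2^p$ evaluations of $D$. If none of these evaluations returns zero, then $\|F(y)\|_1\ge1$.

*Proof.* For $r\in\mathbb Z^p$, put $\tilde D(r)=D(\pi r)+r-\pi r$. Let $\{\omega(\cdot-r)\}_{r\in\mathbb Z^p}$ be a smooth nonnegative partition of unity with $\omega$ supported in $(-1,1)^p$. Define

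$$F(y)=\sum_r\omega(y-r)\tilde D(r).$$

Neighboring values of $\tilde D$ differ by a bounded amount, which gives property 1. Each contributing $r$ has $\|\tilde D(r)-y\|_\infty\le N+2$. Also, $\tilde D_k(r)\ge0$ if $r_k\ge N$, and $\tilde D_k(r)\le0$ if $r_k\le1$. These facts give property 2.

At most $2^p$ lattice points contribute at $y$, and they are pairwise within $\ell_\infty$-distance 1. No coordinate of $\tilde D$ takes both signs on them. If all of them have $r_k\in[N]$, this follows from the second condition on $D$. Otherwise all have $r_k\ge N$ or all have $r_k\le1$, and the previous paragraph applies. Hence

$$\|F(y)\|_1=\sum_r\omega(y-r)\|\tilde D(r)\|_1.$$

The integer vector $\tilde D(r)$ vanishes only if $r\in[N]^p$ and $D(r)=0$. This proves property 3. ∎

## B Proof of Theorem 4

### B.1 Part (a)

Let $\delta=f/n$ and let $\bar h$ be the honest average. On the unit ball, honest gradients have norm at most 2. Clip all replies to norm 2 and let $\bar g$ be their average. Then $\|\bar g-\nabla\bar h(x)\|\le4\delta$.

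Start at $0$ and iterate $x^+=\Pi(x-\bar g)$. Stop and return $x^+$ when $\xi:=\|x^+-x\|\le16\delta$. Smoothness and the projection inequality give

$$\bar h(x^+)\le\bar h(x)-\xi^2/2+4\delta\xi .$$

Every step that does not stop lowers $\bar h$ by at least $64\delta^2$. Since $\bar h(0)-\min\bar h\le1/2$, the query bound follows.

At the last step, $\bar g+\zeta x^+=x-x^+$ for some $\zeta\ge0$, with $\zeta=0$ unless $\|x^+\|=1$. By Assumption 2,

$$\|\nabla\bar h(x^+)\|\le\|\nabla\bar h(x^+)+\zeta x^+\|\le2\xi+4\delta\le36\delta .$$

### B.2 Part (b): A Long Random Curve

All constants and auxiliary functions in Sections B.2–B.5 are independent of $d,n,f$ and the length $T$. Write $x=(y,z)\in\mathbb R^{d-1}\times\mathbb R$. Let $v_3,\dots,v_T$ be independent uniform unit vectors in $\mathbb R^{d-1}$ orthogonal to $e_1$.

Fix a smooth $\psi$ supported in $[0,3]$, with $\psi'>0$ on $(0,1]$ and $\psi\ge1$ on $[1,2]$. Fix a smooth compactly supported $\gamma$ with $\gamma(s)=s$ on $[-4,3]$. Define

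$$\Gamma(s)=\gamma(s)e_1+\sum_{j=3}^T\psi(s-j)v_j,\qquad-4\le s\le T+1.$$

The curve and its first three derivatives are bounded, and $\Gamma(s)=se_1$ for $s\le3$.

Suppose first that the $v_j$ are orthonormal. For $s\in(j,j+1]$ with $j\ge3$, the last nonzero coordinate of $\Gamma(s)$ is $\psi(s-j)$, which has positive derivative. So $\Gamma$ is an injective immersion. Pairs of pieces of the form $\Gamma([j,j+1])$ come in a bounded number of shapes up to isometry. Compactness therefore gives a constant $c_1>0$ with

$$\|\Gamma'(s)\|\ge c_1,\qquad\|\Gamma(s)-\Gamma(s')\|\ge c_1\min\{1,|s-s'|\}.\tag{5}$$

Each vector in (5) involves at most six of the $v_j$. After halving $c_1$, (5) thus holds on the event

$$\mathcal E=\{|\langle v_j,v_l\rangle|\le\theta_0\text{ for all }j\ne l\},$$

where $\theta_0$ is a sufficiently small constant. We assume $\mathcal E$ in the construction.

For a small constant $r_0$, consider the tube

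$$\mathcal T=\{\Gamma(s)+w:\ -3<s<T,\ w\perp\Gamma'(s),\ \|w\|<r_0\}.$$

Each $y\in\mathcal T$ has a unique representation of this form. Indeed, by (5), two possible values of $s$ are within $2r_0/c_1$ of each other, and $u\mapsto\langle y-\Gamma(u),\Gamma'(u)\rangle$ is strictly decreasing between them.

Put $r=\|w\|$. By the implicit function theorem, $\mathcal T$ is open and

$$\nabla s=\frac{\Gamma'(s)}{\|\Gamma'(s)\|^2-\langle w,\Gamma''(s)\rangle},\qquad\nabla(r^2)=2w .$$

These two gradients are orthogonal, and $\|\nabla s\|$ is bounded below. The gradients and Hessians of $s$ and $r^2$ are bounded in operator norm. Let $R_0$ be a constant with $\|y\|\le R_0$ on $\mathcal T$.

### B.3 A Common Loss with a Flat Valley and a Flat Ridge

**The background.** Choose smooth functions $\Lambda$ and $\varrho$, and a constant $z_0>1$, such that:

- $\Lambda=0$ on $(-\infty,0]$, $0<\Lambda'\le1$ on $(0,\infty)$, and $\Lambda'=1$ on $[1,\infty)$;
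- $\varrho=-1$ on $(-\infty,1]$, $\varrho=R_0^2$ on $[z_0,\infty)$, and $0\le\varrho'\le1/2$.

Set

$$V_0(y,z)=z^2/2+\Lambda\big(\|y\|^2-\varrho(z)\big).$$

Its Hessian is bounded. For $z\le1$ its gradient is $(2y,z)$, and for $z\ge1$ we have $\partial_zV_0\ge z/2$. Consequently,

$$\|\nabla V_0(x)\|\ge\min\{\|x\|,1/2\},\qquad\langle\nabla V_0(x),x\rangle>0\quad(x\ne0).\tag{6}$$

Also, $V_0=z^2/2$ when $y\in\mathcal T$ and $z\ge z_0$.

**Two height profiles.** Choose a smooth $P(z)\le z^2/2$ that equals $z^2/2$ outside a compact subset of $(z_0,\infty)$. We require that $P$ have exactly three critical points $0<z_1<z_2$, with $P(z_2)<0$. Thus $P$ has a second, deeper well at $z_2$, behind a barrier at $z_1>z_0$.

Because that well is deeper, we can lower the barrier to obtain a smooth $\tilde P\le P$ whose only critical point is $z_2$. We take $\tilde P=P$ on $(-\infty,-1]$ and on a neighborhood of $[z_2,\infty)$. Put

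$$A=z^2/2-P\ge0,\qquad B=P-\tilde P\ge0.$$

Since $B'$ is nonzero at $0$ and at $z_1$, we have $B(0)>0$ and $B(z_1)>0$.

**The common loss.** Let $\beta$ be smooth, equal to 0 on $(-\infty,-1]$ and to 1 on $[0,\infty)$, with $\beta'>0$ in between. Put $\alpha(s)=\beta(s)\beta(-s)$ and $\chi(r)=\beta(-4r^2/r_0^2)$. Define $V=V_0-U$, where

$$U=\chi(r)\,\beta(T-2-s)\,\big[\beta(s)A(z)+\alpha(s)B(z)\big]$$

for $y\in\mathcal T$, and $U=0$ otherwise. The *terminal zone* consists of the points with $y\in\mathcal T$ and $s>T-2$. For the rest of B.3, we consider only points outside this zone.

We claim that every critical point of $V$ lies on one of the curves

$$\text{ridge}=\{r=0,\ z=z_1,\ s\ge1\},\qquad\text{valley}=\{r=0,\ z=z_2,\ s\ge0\}.$$

Where $U=0$, also $\nabla U=0$, because $U\ge0$. Such a point is not the origin, since $U(0)=B(0)>0$. By (6), it is not critical.

Where $U>0$, there are two possibilities. Either $|s|<1$ and $\|y\|^2=s^2+r^2$, or $s\ge1$ and $z>z_0$. In both cases $V$ is a function of $(s,r,z)$, and $\partial_rV>0$ for $r>0$. So a critical point has $r=0$, and we check four cases.

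- If $-1<s<0$, then $\partial_sV=2s\Lambda'-\beta'(s)(A+B)<0$.
- If $s=0$, then $\partial_zV=\tilde P'-\Lambda'\varrho'$, which vanishes only at $z_2$.
- If $0<s<1$, then $\partial_sV=2s\Lambda'-\alpha'(s)B$ vanishes only when $\Lambda'=B=0$. This forces $z>1$, $z\ne z_1$ and $B'=0$. Then $\partial_zV=P'$, so $z=z_2$.
- If $s\ge1$, then $\partial_zV=P'$ and $z>z_0$, so $z\in\{z_1,z_2\}$.

This proves the claim.

For a small constant $\zeta$, define disjoint neighborhoods of the two curves:

$$\mathcal N_1=\{r<\zeta,\ |z-z_1|<\zeta,\ s>\tfrac12\},\qquad\mathcal N_2=\{r<\zeta,\ |z-z_2|<\zeta,\ s>-\tfrac12\}.$$

We take $\zeta<r_0/4$ so small that $z>z_0$ on both sets, $B=0$ on $\mathcal N_2$, and their closures are disjoint. Then

$$\partial_sV=-\chi\alpha'B\ge0\ \text{ on }\mathcal N_1,\qquad\partial_sV=-\chi\beta'A\le0\ \text{ on }\mathcal N_2.\tag{7}$$

Moreover, there is a constant $c_2>0$ such that

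$$\|\nabla V\|\ge c_2\quad\text{outside }\mathcal N_1\cup\mathcal N_2.\tag{8}$$

Where $U=0$, this follows from (6), because $U>0$ on a fixed ball around the origin. On the support of $U$, the function $V$ is a fixed function of $(s,r,z)$ that does not depend on $s$ for $s\ge1$. There (8) follows from the claim, compactness, and the orthogonality and lower bounds of the coordinate gradients.

### B.4 The Agents' Losses

Choose a smooth cutoff $\omega(s,r^2,z)$ with bounded first and second derivatives. It is supported where $-1\le s\le T-1$, $r\le r_0/2$ and $z$ is bounded. Outside the terminal zone, it equals $1$ on $\mathcal N_1$ and $-1$ on $\mathcal N_2$. Give every agent in group $a$ the loss

$$h_a=V+\eta\,\omega\,\varphi_a(s),$$

where $\eta>0$ is a constant so small that $\|\nabla h_a-\nabla V\|\le c_2/2$.

These losses have Hessians bounded by an absolute constant, and they equal $V_0$ outside a ball of constant radius. They therefore satisfy Assumptions 1 and 2 with absolute constants $L,R$.

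Let $x$ lie outside the terminal zone.

- If $x\notin\mathcal N_1\cup\mathcal N_2$, then by (8) every convex combination of the gradients has norm at least $c_2/2$.
- If $x\in\mathcal N_1$, delete the group $a\equiv\lfloor s\rfloor$. By (4) and (7), every remaining loss has slope at least $\eta\|\nabla s\|/M$ in the unit direction of $\nabla s$.
- If $x\in\mathcal N_2$, the same holds in the opposite direction.

Thus, for a constant $c_3>0$, **every point outside the terminal zone has $\mathrm{Err}\ge c_3/M$ when $H$ is the complement of a suitable group.**

### B.5 The Terminal Zone Is Hard to Find

Let $J\ge2$ be an integer. Suppose $y\in\mathcal T$ has $s>J+2$. Then $j=\lceil s\rceil-2$ exceeds $J$ and satisfies $\psi(s-j)\ge1$. For small enough $\theta_0$ and $r_0$,

$$\langle y,v_j\rangle\ge1-2\theta_0\|\psi\|_\infty-r_0\ge1/2 .\tag{9}$$

On the other hand, the part of the tube with $s\le J+2$, and all gradients above it, are determined by $v_3,\dots,v_{J+1}$.

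Consider an algorithm that makes at most $T-6$ queries, and regard its output as one more query. Simulate it as follows. Answer query number $t$ using the part of the tube with $s\le t+3$, and answer with $\nabla V_0$ everywhere else. If the vectors needed for this answer violate $\mathcal E$, answer zero.

In the simulation, query $t$ is independent of every $v_j$ with $j>t+1$. By concentration on the sphere, for each such $j$,

$$\Pr\big[\|y_t\|\le R_0,\ \langle y_t,v_j\rangle\ge1/2\big]\le e^{-(d-2)/(8R_0^2)}.$$

Also, $\Pr[\mathcal E^c]\le T^2e^{-(d-2)\theta_0^2/2}$.

Take $T=\lfloor e^{c_4d}\rfloor$ for a small constant $c_4$, and let $d$ be large. With probability at least $1/2$, the event $\mathcal E$ holds and none of the displayed events occurs. In that case, (9) with $J=t+1$ shows by induction that the simulated and real executions coincide, and that the output lies outside the terminal zone.

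Hence there are fixed vectors satisfying $\mathcal E$ for which the output lies outside the terminal zone with probability at least $1/2$. By B.4, for one of the $M$ choices of faulty group,

$$\Pr[\mathrm{Err}\ge c_3/M]\ge\frac1{2M}\ge\frac f{4n}.$$

Rescaling to the given $L$ and $R$ completes the proof. ∎

## C Proof of Theorem 5

### C.1 Upper Bound

By Lemma 1, any point returned by PBIS has $\mathrm{Err}\le\epsilon$. Until PBIS halts, every score exceeds $\epsilon$. By Lemmas 2 and 3, the current box is always live.

Suppose the box has diameter at most $\epsilon/2$. If its central query did not halt the algorithm, it would clear the entire box. This is impossible for a live box, because a completion exists.

Every $d$ cuts reduce the longest side to at most $2/3$ of its length. So PBIS halts after $O_d(\log(1/\epsilon))$ cuts. This argument applies to both options and every $b$.

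Now take $b=2$. Algorithm 1 has no pending cubes once $2\sqrt d\,\ell\le\epsilon$. Each pass multiplies the number of pending cubes by at most $2^{d-1}$. A cut of a box with longest side $s$ therefore costs $O_d((1+s/\epsilon)^{d-1})$ queries. Summing over the geometrically decreasing values of $s$ gives $O_d(\epsilon^{-(d-1)})$.

### C.2 Lower Bound

Take $F$ from Lemma 9 with $p=d$. Give every agent in group $a$ the loss

$$h_a(x)=\frac12\|x-\pi x\|^2+\tau\sum_{k=1}^d\tanh(F_k(x))\,\varphi_a(x_k/\tau),$$

where $\tau=c'_d/M$ for a small constant $c'_d$. Then

$$\partial_kh_a(x)=(x-\pi x)_k+\tanh(F_k(x))\,\varphi_a'(x_k/\tau)+O_d(\tau).$$

The gradient is $O_d(M)$-Lipschitz and equals $x+O_d(N)$. So Assumptions 1 and 2 hold with $L=O_d(M)$ and $R=O_d(N)$.

Suppose $\|F(x)\|_1\ge1$, and choose $k$ with $|F_k(x)|\ge1/d$. Delete the group $a\equiv\lfloor x_k/\tau\rfloor$. By (4) and property 2 of Lemma 9, every remaining group satisfies

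$$\operatorname{sign}(F_k(x))\,\partial_kh_a(x)\ge\frac1{2dM}-O_d(\tau)\ge\frac1{4dM}.$$

An algorithm that guarantees error below $1/(4dM)$ must therefore output a point with $\|F(x)\|_1<1$. By property 3, this reveals a zero of $D$ after at most $2^d$ more evaluations. Each gradient query also costs at most $2^d$ evaluations of $D$. Lemma 8 gives $\Omega_d(N^{d-1})$ expected queries.

After rescaling, the argument applies whenever $\epsilon/(LR)\le c''_d/(M^2N)$ for a constant $c''_d>0$. Taking the largest such $N$ and using $M\le2n/f$ proves the bound. ∎

## D Proof of Theorem 6

### D.1 Upper Bound

**Lemma 10.** In the strongly convex setting, there is a constant $C_1\ge1$, depending only on $d,n,\mu$, such that each cube split by Algorithm 1 has at most $C_1b^p$ pending subcubes, unless PBIS halts.

*Proof.* At a query that does not halt, $\sigma_1(g_t)\le\sigma(g_t)$. Under Option II this holds by definition. Under Option I, take a set $S$ attaining $\sigma_0(g_t)>0$. The point of its convex hull nearest to $0$ lies in a supporting hyperplane. By Carathéodory's theorem in that hyperplane, it is a convex combination of at most $d=p+1$ reports.

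Thus every pending center $x_t$ has a set $A$ of size $p+1$ and weights $\lambda_t\in\Delta_A$ with

$$\|g_t\lambda_t\|\le2\sqrt d\,\ell .$$

There are $\binom n{p+1}$ choices of $A$, so it suffices to count the centers for one fixed $A$.

Fix any subcube center $x_o$ in the parent cube, and define a norm on $\mathbb R^A$ by

$$\|\nu\|_*=\|g_o\nu\|+4\sqrt d\,b\ell\,\|\nu\|_1.$$

The parent has diameter $\sqrt d\,b\ell$. By (3), every center $x_t$ in it satisfies $\|(g_t-g_o)\nu\|\le4\sqrt d\,b\ell\,\|\nu\|_1$. It follows that

$$\|g_t\nu\|\le\|\nu\|_*,\qquad\|\lambda_t\|_*\le10\sqrt d\,b\ell.$$

For two pending centers $x_s,x_t$ associated with $A$, the second inequality in (3) gives

$$\begin{aligned}\mu\|x_t-x_s\|&\le\|g_t\lambda_s-g_s\lambda_s\|\\&\le\|g_t(\lambda_s-\lambda_t)\|+\|g_t\lambda_t\|+\|g_s\lambda_s\|\\&\le\|\lambda_s-\lambda_t\|_*+4\sqrt d\,\ell .\end{aligned}$$

The weights lie in a $p$-dimensional affine space and have $\|\cdot\|_*$-diameter at most $20\sqrt d\,b\ell$. The volumetric covering bound, which holds for every norm, splits them into $O_d(b^p)$ classes of diameter at most $\ell$.

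The centers in one class are within $(1+4\sqrt d)\ell/\mu$ of each other. They lie on a grid of spacing $\ell$, so there are $O_{d,\mu}(1)$ of them. ∎

Algorithm 1 keeps the best of $b$ layers. By Lemma 10, each pass multiplies the number of pending cubes by at most $C_1b^{p-1}$. The initial cubes have side at most 2, so there are at most $K=\lceil\log_b(4\sqrt d/\epsilon)\rceil$ passes. Since $p\ge1$, one cut costs at most

$$\sum_{k=0}^{K-1}3^{d-1}b^d\,(C_1b^{p-1})^k\le K\,3^{d-1}b^d\,C_1^K\,\Big(\frac{4\sqrt d}\epsilon\Big)^{p-1}$$

queries.

With $b=\lceil e^{\sqrt{\log(1/\epsilon)}}\rceil$, both $b^d$ and $C_1^K$ are $e^{O(\sqrt{\log(1/\epsilon)})}$. By C.1, there are $O_d(\log(1/\epsilon))$ cuts. This proves part (a).

### D.2 Lower Bound

Put $p=p_*$ and $q=d-p\ge1$. The claim is trivial for $p=1$, so assume $p\ge2$. The definition of $p_*$ gives $p\le qf$. Write $x=(u,v)\in\mathbb R^p\times\mathbb R^q$.

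Let $a_0,\dots,a_p$ be the unit vertices of a regular simplex centered at the origin of $\mathbb R^p$. They satisfy $\langle a_j,a_l\rangle=-1/p$ for $j\ne l$, and $\max_j\langle\xi,a_j\rangle\ge\|\xi\|/p$ for every $\xi$.

**The agents.** Assign each agent $i$ to a cluster $j(i)\in\{0,\dots,p\}$ as follows.

- Every cluster contains $f$ *plain* agents.
- There are $qf$ *marked* agents, divided into $q$ teams of size $f$. They are distributed over clusters $1,\dots,p$ so that each of these clusters receives at least one.
- Cluster 0 contains one *spare* agent.

The total is $(p+1)f+qf+1=(d+1)f+1$.

Take $F$ from Lemma 9 and put $s_j(y)=\langle F(y),a_j\rangle$. Let $\theta:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,0]$ and to 1 on $[p^{-2},\infty)$. For $k\in[q]$, define

$$w_{ik}(y)=\begin{cases}\theta(s_{j(i)}(y))&\text{if $i$ belongs to team }k,\\[2pt]\sum_{i'\in\text{team }k}\theta(-s_{j(i')}(y))&\text{if $i$ is the spare agent},\\[2pt]0&\text{otherwise.}\end{cases}$$

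These nonnegative functions have two properties.

**(P1)** For each $k$ and $y$, at most $f$ agents have $w_{ik}(y)\ne0$. Indeed, if the spare agent's value is nonzero, then some member of team $k$ has value zero.

**(P2)** Suppose $\|F(y)\|_1\ge1$, and let $j$ maximize $s_j(y)$. Then every non-plain agent in cluster $j$ has $\sum_kw_{ik}(y)\ge1$.

To prove (P2), note that $\|F(y)\|\ge p^{-1/2}$. So $s_j\ge p^{-2}$, and $s_{j'}\le-p^{-2}$ for some $j'\ne j$. If $j\ne0$, the first inequality gives the claim. If $j=0$, cluster $j'$ contains a marked agent, and the second inequality gives it.

**The losses.** Put $\tau=[2p(\sqrt p\,(N+2)+2)]^{-1}$ and define

$$h_i(u,v)=\frac12\|u-a_{j(i)}\|^2+\frac12\|v\|^2-\eta\tau^2\sum_{k=1}^qw_{ik}(u/\tau)\sin(v_k/\tau).$$

The last term has gradient $O_{d,f}(\eta\tau)$ and Hessian $O_{d,f}(\eta)$. Choose $\eta\in(0,1]$, independently of $N$, so that its gradient has norm at most $\tau$ and its Hessian has norm at most $(L-\mu)/(L+\mu)$.

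Then Assumption 2 holds with radius 2. Assumption 1 holds with the given ratio $L/\mu$, so a fixed rescaling produces the prescribed constants.

**Every valid output reveals a zero.** Let $\epsilon<\eta\tau/(8q(p+1))$. Suppose $(u,v)$ is $\epsilon$-Pareto-stationary after every deletion of at most $f$ agents. Put $y=u/\tau$, and assume for a contradiction that $\|F(y)\|_1\ge1$. We have

$$\partial_{v_k}h_i=v_k-\eta\tau\,w_{ik}(y)\cos(v_k/\tau).$$

Deleting the agents in (P1) shows that $|v_k|\le\epsilon\le\tau$. This holds for each $k$, so $\cos(v_k/\tau)\ge1/2$ for each $k$.

Now let $j$ maximize $s_j(y)$, and delete the $f$ plain agents of cluster $j$. Let $\lambda$ be weights on the remaining agents that certify $\epsilon$-stationarity. Let $m_l$ be the total weight of cluster $l$. The $u$-components of the gradients give

$$\Big\|u-\sum_lm_la_l\Big\|\le\epsilon+\tau\le2\tau .$$

Since $s_j(y)\ge0$, property 2 of Lemma 9 gives $\langle u,a_j\rangle\ge-\tau\sqrt p\,(N+2)$. Therefore

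$$m_j-\frac{1-m_j}p=\Big\langle\sum_lm_la_l,a_j\Big\rangle\ge-\frac1{2p},\qquad\text{so}\qquad m_j\ge\frac1{2(p+1)}.$$

All the weight in cluster $j$ is carried by non-plain agents. By (P2),

$$-q\epsilon\le\sum_k\sum_i\lambda_i\,\partial_{v_k}h_i\le q\epsilon-\frac{\eta\tau}{4(p+1)} .$$

This contradicts the choice of $\epsilon$.

Hence $\|F(u/\tau)\|_1<1$, and the output reveals a zero of $D$ after at most $2^p$ more evaluations. Each gradient query costs at most $2^p$ evaluations of $D$. We can take $N=\Theta(1/\epsilon)$, so Lemma 8 gives $\mathcal Q(\epsilon)=\Omega(X^{p_*-1})$. ∎
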